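# The Approximation Threshold of the Mixed Postman Problem with Restrictions on the Arcs and on Some Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zaragoza Martínez gave a $\frac43$-approximation algorithm for postman tours of a mixed graph that use every arc exactly once. His algorithm keeps this guarantee if a prescribed set of edges must also be used exactly once. For this extension we determine the best guarantee: $\frac76$ is attainable in polynomial time, no smaller constant is attainable unless P = NP, and the odd-cut relaxation has integrality gap exactly $\frac76$. The lower bounds use prescribed edges of cost zero. When no edge is prescribed, we show that unless P = NP there is no approximation scheme, and his guarantee of 2 for the cost of the repeated traversals cannot be lowered.

Keywords: *postman problem, mixed graph, hardness of approximation, integrality gap*

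## 1 Preliminaries

Graphs may have parallel edges, and $[k]=\{1,\dots,k\}$. Let $G=(V,E)$ be an undirected graph. We write $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$, and $x(Y)$ for the sum of the entries of a vector $x$ over a set $Y$. A *$T$-join* is a set of edges whose vertices of odd degree are exactly those of $T$.

Every edge has a reference orientation. A *flow* is any $f\in\mathbb R^E$, where a negative entry means travel against the orientation. Let $\partial f(v)$ be the inflow minus the outflow at $v$. Given *demands* $b\in\mathbb Z^V$ with $b(V)=0$, a vector $y\ge0$ *supports* $b$ if some flow has $\partial f=b$ and $|f_e|\le y_e$ for all $e$. By the max-flow min-cut theorem, this holds exactly when $y(\delta(S))\ge b(S)$ for all $S\subseteq V$.

For $\pi\in\mathbb R^V$, let $\nabla\pi(e)$ be the value of $\pi$ at the head of $e$ minus its value at the tail. Every flow satisfies

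$$\sum_{v\in V}\pi(v)\,\partial f(v)=\sum_{e\in E}f_e\,\nabla\pi(e).\tag{1}$$

## 2 The Restricted Edges Postman Problem

Let $M$ be a strongly connected mixed graph whose undirected part is $G=(V,E)$. Let $b_v$ be the number of arcs leaving $v$ minus the number entering it. We call $x\in\mathbb Z_+^E$ a *tour* of $(G,b)$ if some integral flow $f$ satisfies

$$\partial f=b,\qquad |f_e|\le x_e\ \text{ and }\ f_e\equiv x_e\pmod 2\quad\text{for all }e\in E.\tag{2}$$

Edge $e$ is then traversed $(x_e+f_e)/2$ times forwards and $(x_e-f_e)/2$ times backwards. Note that $x(\delta(S))\equiv b(S)\pmod2$ for all $S$.

By Euler's theorem, the tours $x\ge\mathbf 1$ describe the closed walks of $M$ that use each arc exactly once and each edge at least once. Every pair $(G,b)$ comes from such a mixed graph: add $\frac12\sum_v|b_v|$ suitable arcs and a directed circuit through all vertices.

Given costs $c\in\mathbb Q_+^E$, the *minimum edges postman problem* asks for a tour $x\ge\mathbf1$ minimizing $c^\top x$. The *minimum edges postman set problem* minimizes $c^\top(x-\mathbf 1)$ instead. The first problem was studied by Veerasamy [12] and is NP-hard [14]. Zaragoza Martínez [15] gave an algorithm, EDGES4, with guarantees $\frac43$ and 2 for the two problems, and showed that its analysis is tight. His earlier inapproximability result for the cost of repeated traversals [13] concerns tours that may repeat arcs.

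In the *bounded* problem of [15], the requirement $x\ge\mathbf1$ becomes $l\le x\le u$. As in the integer program given there, no connectivity is imposed when some $l_e$ is zero. That paper reports a guarantee of 2 when $l<u$, and asks about approximation and feasibility in the other cases. We study the case in which each $u_e$ is either $l_e$ or $+\infty$.

**Problem:** Minimum restricted edges postman problem.
**Input:** A graph $G=(V,E)$, a set $R\subseteq E$, demands $b$, and vectors $l\in\mathbb Z_+^E$ and $c\in\mathbb Q_+^E$.
**Output:** A *restricted tour*, that is, a tour $x\ge l$ with $x_e=l_e$ for all $e\in R$, minimizing $c^\top x$.

We call the edges of $R$ *restricted*, and we write $F=E\setminus R$. Our main result is the following.

**Theorem 1** *Let $\alpha_0=2$, and let $\alpha_L=\frac{4L+3}{4L+2}$ for integers $L\ge1$. For each $L\ge0$, the minimum restricted edges postman problem has an $\alpha_L$-approximation algorithm on instances with $l\ge L$ on $F$. Unless P = NP, no smaller constant guarantee is possible, even if $l=L$ on $F$, and $l=1$ and $c=0$ on $R$. In particular, if P $\ne$ NP, the best guarantee for $l=\mathbf1$ is $\frac76$.*

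Giving restricted edges cost zero agrees with the treatment of arcs in [15], which are not charged because their number of traversals is fixed. Our reduction also gives bounds for the two problems without restricted edges.

**Theorem 2** *Unless P = NP, the minimum edges postman set problem has no approximation algorithm with a constant guarantee below 2, and the minimum edges postman problem has no polynomial-time approximation scheme.*

We do not claim that $\frac76$ is optimal when $R=\emptyset$.

## 3 The Relaxation

Let $T=\{v: b_v+l(\delta(v))\text{ is odd}\}$, and call $S\subseteq V$ *odd* if $|S\cap T|$ is odd. The size of $T$ is even. Every restricted tour lies in the odd-cut polyhedron $\mathcal O$ of [15], defined by

$$
\begin{aligned}
y(\delta(S))&\ge b(S)&&\text{for all }S\subseteq V,\\
y(\delta(S))&\ge l(\delta(S))+1&&\text{for all odd }S\subseteq V,\\
y_e&\ge l_e&&\text{for all }e\in E,\text{ with equality on }R.
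\end{aligned}
$$

We treat all objectives together by means of

$$C_\theta(y)=\sum_{e\in F}c_e(\theta+y_e-l_e)\qquad\text{and}\qquad\beta(\theta)=\sup_{k\in\mathbb Z,\ k\ge2}\frac{k-1}{k(k\theta+1)}.$$

**Theorem 3** *Fix a rational $\theta\ge0$, an integer $L\ge0$, and $1\le\rho<1+\beta(\theta)$.*

*(a) In polynomial time we can either conclude that there is no restricted tour, or find one, $x$, with $C_\theta(x)\le(1+\beta(\theta))\min_{y\in\mathcal O}C_\theta(y)$.*

*(b) In some feasible instance, every restricted tour $x$ has $C_\theta(x)>\rho\min_{y\in\mathcal O}C_\theta(y)$.*

*(c) It is NP-hard to approximate the minimum of $C_\theta$ over restricted tours within a factor $\rho$.*

*Parts (b) and (c) hold for instances with $l=L$ on $F$, and $l=1$ and $c=0$ on $R$.*

Theorem 1 follows from this. Clearly $\beta(0)=1$. For $\theta\ge1$ we have $\beta(\theta)=1/(4\theta+2)$, since

$$k(k\theta+1)-(k-1)(4\theta+2)=(k-2)\big(\theta(k-2)-1\big)\ge0,$$

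with equality at $k=2$. Thus $\alpha_L=1+\beta(L)$. If $l\ge L$ on $F$, then $c^\top x-C_L(x)$ is the same nonnegative number for all restricted tours, and this number is zero for the instances in (b) and (c).

We prove (a) in Section 4, (b) in Section 5, and (c) in Sections 6 and 7. For (a) we need two known facts.

**Lemma 1 (Edmonds and Johnson [4])** *Let $T$ be a set of vertices of even size in a graph with edge weights $w\ge0$. Suppose that $\mu\ge0$ satisfies $\mu(\delta(S))\ge1$ whenever $|S\cap T|$ is odd. Then a $T$-join exists. One of minimum weight can be found in polynomial time, and its weight is at most $w^\top\mu$.*

The second is the integrality property behind EDGES4. We include a proof that covers restricted edges.

**Lemma 2** *Let $l'\in\mathbb Z_+^E$ satisfy $l'(\delta(v))\equiv b_v\pmod 2$ for all $v$. Suppose that $y\ge l'$ supports $b$ and equals $l'$ on $R$. Then a cheapest tour $x\ge l'$ that equals $l'$ on $R$ can be found in polynomial time, and $c^\top x\le c^\top y$.*

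*Proof.* Minimize $\sum_ec_e\max(l'_e,|f_e|)$ over real flows with $\partial f=b$ and $|f_e|\le l'_e$ on $R$. The minimum is at most $c^\top y$, and at most the cost of any tour of the required kind.

Substitute $f=2h-l'$. The demands $\partial h=(b+\partial l')/2$ are integral. The bounds on $R$ become $0\le h_e\le l'_e$, and each cost is convex and piecewise linear with breakpoints $0$ and $l'_e$. A minimum cost flow algorithm therefore finds an integral optimum $h$. Now $f_e\equiv l'_e\pmod2$, so $x_e=\max(l'_e,|f_e|)$ satisfies (2). □

## 4 Our Algorithm

For $l=\mathbf 1$, algorithm EDGES4 finds a $T$-join $J$ of minimum cost, raises the lower bounds on $J$ by one, and applies Lemma 2. If $J$ is chosen inside $F$, the guarantee remains $\frac43$ with restricted edges.

To see this, let $x^*$ be optimal and let $J^*\subseteq F$ be the $T$-join on which $x^*$ is even. By Lemma 2, the output costs at most $c^\top x^*+c(J\setminus J^*)$. By the choice of $J$, we have $c^\top x^*\ge c(J\setminus J^*)+2c(J^*\setminus J)\ge3c(J\setminus J^*)$.

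Our algorithm differs only in the weights used to choose $J$. It first finds $y^*\in\mathcal O$ minimizing $c^\top y$, and reports infeasibility if $\mathcal O$ is empty. This takes polynomial time [6], since the constraints can be separated by a maximum flow and a minimum odd cut [10]. The point $y^*$ also minimizes every $C_\theta$.

Put $t_e=y^*_e-l_e$ and $w_e=c_e\max(0,1-t_e)$. Thus $w_e$ is the cost of the part of one more traversal that $y^*$ has not paid for. The algorithm finds a $T$-join $J$ of $(V,F)$ minimizing $w(J)$. It obtains $l'$ from $l$ by adding one on $J$, and returns the tour $x$ of Lemma 2.

*Proof of Theorem 3(a).* Write $\beta=\beta(\theta)$. The function $\varphi(t)=(\theta+t)/(1-t)$ is increasing and convex on $[0,1)$. For $e\in F$, let $\mu_e=\beta\varphi(t_e)$ if $t_e<1$, and $\mu_e=1$ otherwise.

Let $S$ be odd and let $Y=\delta(S)\cap F$. Since $t$ vanishes on $R$, we have $t(Y)\ge1$. If some $e\in Y$ has $t_e\ge1$, then $\mu(Y)\ge1$. Otherwise $k=|Y|\ge2$, and Jensen's inequality gives

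$$\mu(Y)\ge\beta k\,\varphi(1/k)=\beta\,\frac{k(k\theta+1)}{k-1}\ge1.$$

By Lemma 1, the join $J$ exists and

$$w(J)\le \sum_{e\in F}w_e\mu_e\le\beta\sum_{e\in F}c_e(\theta+t_e)=\beta\,C_\theta(y^*).$$

The vector $y$ with $y_e=\max(l'_e,y^*_e)$ meets the hypotheses of Lemma 2 and costs $c^\top y^*+w(J)$. Hence $C_\theta(x)\le C_\theta(y^*)+w(J)\le(1+\beta)C_\theta(y^*)$. □

## 5 A Worst Case Example

The example and the reduction share one construction. Fix integers $k\ge2$, $L\ge0$ and $s,P\ge1$. Let $X$ be a set of *variables*, and call the pairs in $X\times[k]$ *literals*. We start from a directed graph whose vertices we call *nodes* and whose arcs we call *links*. Each link is labelled with a literal, and every literal labels some link. We keep the nodes and build $G$ as follows.

- **Zigzags.** Replace each link by a path on new vertices $v_0,\dots,v_{2s}$. Its $2s$ edges have cost 1 and are oriented from the end of odd index to the end of even index.
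- **Ties.** If the link goes from $p$ to $q$, join $v_i$ to $p$ for odd $i$, and to $q$ for even $i$, by $2L+2$ parallel edges. We say that $v_i$ is *tied* to that node.
- **Strands.** For each variable $\xi$, add vertices $\sigma_\xi$ and $\tau_\xi$. For each $j\in[k]$, chain the zigzags labelled $(\xi,j)$ into one path from $\sigma_\xi$ to $\tau_\xi$, the *strand* of $(\xi,j)$. To do so, put a new edge, a *connector*, before each zigzag and after the last one. Connectors have cost $P$ and are oriented towards $\tau_\xi$.

Tie edges are restricted, with $l=1$ and $c=0$. The strand edges form $F$ and have $l=L$. Zigzag vertices have demand zero, and $b_{\tau_\xi}=-b_{\sigma_\xi}=kL+1$. The demands of the nodes are chosen in each application.

The next two lemmas show that a zigzag carries flow between the ends of its link, while parity is transmitted along its strand.

**Lemma 3** *Let $f$ be given on $F$ with $|f_e|\le L+1$, and let it be constant on the connectors of each strand. Then $f$ extends to the ties with values in $[-1,1]$, so that $\partial f=0$ at all zigzag vertices. The ties of a link from $p$ to $q$, with zigzag $Z$, contribute $-f(Z)$ to $\partial f(p)$ and $f(Z)$ to $\partial f(q)$. If $f$ is integral and has constant parity on each strand, the new values can be taken in $\{-1,1\}$.*

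*Proof.* A zigzag vertex meets exactly two strand edges. Their net inflow has absolute value at most $2L+2$, and it is even under the last hypothesis. The $2L+2$ tie edges can therefore cancel it with values of the stated kind. These net inflows sum to $-f(Z)$ over the vertices of odd index. They sum to $f(Z)$ over the vertices of even index, since the connectors at $v_0$ and $v_{2s}$ cancel. □

**Lemma 4** *Let $x\ge l$ be a tour that equals 1 on all tie edges meeting the strands of $\xi$. Then $x\ge L+1$ on the whole of some strand of $\xi$.*

*Proof.* At each zigzag vertex $v$, the sum $x(\delta(v))$ is even and the tie contributes $2L+2$. Hence $x$ has constant parity on each strand of $\xi$. Since $x(\delta(\sigma_\xi))\equiv kL+1\pmod 2$, the difference $x_e-L$ is odd on at least one of them. □

*Proof of Theorem 3(b).* Take one variable $\xi$ and $k$ disjoint links, where link $j$ goes from $p_j$ to $q_j$ and has label $(\xi,j)$. Let $P=1$, let $s$ be a multiple of $k$, and put $b_{q_j}=-b_{p_j}=2s(L+\frac1k)$. Then $T=\{\sigma_\xi,\tau_\xi\}$.

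Let $y=L+\frac1k$ on $F$ and $y=1$ on $R$. Lemma 3, applied to $f=y$ on $F$, shows that $y$ supports $b$. Every odd cut meets all $k$ strands. Therefore $y\in\mathcal O$, and $C_\theta(y)=(2s+2)(k\theta+1)$. By the proof of (a), restricted tours exist.

Let $x$ be one of them. By Lemma 4, we have $x\ge L+1$ on some strand. For each other strand $j$, let $S_j$ consist of $q_j$ and the vertices tied to it. Then $\delta(S_j)$ is exactly that strand, so the sum of $x_e-L$ over it is at least $b(S_j)-(2s+2)L=2s/k-2L$. Hence

$$\frac{C_\theta(x)}{C_\theta(y)}\ge1+\frac{(k-1)(2s/k-2L)}{(2s+2)(k\theta+1)}.$$

The right side tends to $1+\frac{k-1}{k(k\theta+1)}$ as $s\to\infty$, and this exceeds $\rho$ for a suitable $k$. □

For $k=2$ and $L=\theta=1$, the point $y$ costs $6s+6$, while every restricted tour costs at least $7s+4$.

## 6 A Gap Problem

We start from the regular form of Label Cover.

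**Lemma 5 (Arora et al. [1], Raz [11]; see Feige [5])** *For each $\eta>0$ there are finite sets $\Sigma,\Gamma$ and positive integers $D,\Delta$ for which the following is NP-hard. We are given a simple bipartite graph with left degrees $D$ and right degrees $\Delta$, and a map $g_{iv}:\Sigma\to\Gamma$ for each edge $iv$. Left vertices take labels in $\Sigma$ and right vertices in $\Gamma$. Edge $iv$ is satisfied if $g_{iv}$ sends the label of $i$ to that of $v$. We must distinguish the case in which some labelling satisfies all edges from the case in which every labelling satisfies at most a fraction $\eta$ of them.*

A *test* on a set $X$ of variables is a pair $(X_i,A_i)$ with $X_i\subseteq X$ and $\emptyset\ne A_i\subseteq[k]^{X_i}$. For an assignment $z\in[k]^X$, let

$$\operatorname{dist}_i(z)=\min_{a\in A_i}|\{\xi\in X_i:a(\xi)\ne z(\xi)\}|.$$

The following is a routine use of the long code [2], with randomized decoding as in [7].

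**Lemma 6** *For all $k\ge2$ and $\epsilon>0$ there are constants $d$ and $\Delta$ with the following property. Given $m$ tests, each on $d$ variables, with every variable in exactly $\Delta$ tests, it is NP-hard to distinguish these cases.*

*Yes: some $z$ has $\operatorname{dist}_i(z)=0$ for all $i$.*

*No: every $z$ has $\sum_i\operatorname{dist}_i(z)\ge(1-\frac1k-\epsilon)dm$.*

*Proof.* Apply Lemma 5 with $\eta=\epsilon^2$. The variables are the pairs $(v,h)$, where $v$ is a right vertex and $h\in[k]^\Gamma$. Each left vertex $i$ gives a test on the $d=Dk^{|\Gamma|}$ variables of its neighbours. For each $\alpha\in\Sigma$, the set $A_i$ contains the assignment $(v,h)\mapsto h(g_{iv}(\alpha))$. If a labelling satisfies all edges and gives $v$ the label $\gamma_v$, then $z(v,h)=h(\gamma_v)$ shows that we are in the Yes case.

Suppose instead that every labelling satisfies at most a fraction $\eta$ of the edges, and fix $z$. With $h$ uniformly random, put

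$$t_{v,\gamma}=\Pr[z(v,h)=h(\gamma)]-\tfrac1k.$$

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb R^k$. The functions $h\mapsto\mathbf e_{h(\gamma)}-\frac1k\mathbf1$, for $\gamma\in\Gamma$, are orthogonal in $L^2$ and have norm at most 1. Their inner products with the function $h\mapsto\mathbf e_{z(v,h)}$, which has norm 1, are the numbers $t_{v,\gamma}$. Bessel's inequality gives $\sum_\gamma t_{v,\gamma}^2\le1$.

We can thus label each $v$ at random so that $\gamma$ has probability at least $t_{v,\gamma}^2$. Give each $i$ a label $\alpha_i$ whose assignment attains $\operatorname{dist}_i(z)$. The average of $t^2_{v,g_{iv}(\alpha_i)}$ over all edges is at most the expected fraction of satisfied edges, and so at most $\epsilon^2$. By the Cauchy–Schwarz inequality, the average of $t_{v,g_{iv}(\alpha_i)}$ is at most $\epsilon$. This last average equals $1-\frac1k-\frac1{dm}\sum_i\operatorname{dist}_i(z)$. □

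## 7 The Reduction

By Lemma 4, a restricted tour pays for one strand of each variable, and this choice is an assignment. We want each test to send flow through the literals of an accepted assignment, so that literals not already paid for cause a further cost.

Since every link is charged, the accepted assignments must share their links. However, flow can switch from one assignment to another at a shared link. We control the switching by placing the nodes in a large box of an integer lattice, so that position records the literals crossed. The connection between walks in lattice-periodic graphs and linear constraints goes back to Karp, Miller and Winograd [8]; see also [9].

**Parameters.** Fix $k\ge2$, $L\ge0$ and $0<\epsilon\le\frac1{10}$, and take an instance from Lemma 6. Choose $n$ so large that

$$N=n^{kd}\quad\text{and}\quad N'=n(n+1)^{kd-1}$$

satisfy $N\ge(1-\epsilon)N'$. Put

$$P=kdn,\qquad s=\lceil kP/\epsilon\rceil,\qquad K=2s\Delta N',\qquad W=2sN'dm.$$

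All of these except $W$ are constants, and $K\ge d$.

**Nodes and links.** For test $i$, let $\Lambda_i=X_i\times[k]$, and consider the boxes $Q_i=\{0,\dots,n-1\}^{\Lambda_i}$ and $Q_i^+=\{0,\dots,n\}^{\Lambda_i}$. Create a node $(i,r)$ for each $r\in Q_i^+$. If $r\in Q_i$, call this node a *source*, and create a further node $(i,r)^*$, called a *sink*.

For each $\lambda\in\Lambda_i$, add a link labelled $\lambda$ from $(i,r)$ to $(i,r+\mathbf e_\lambda)$ whenever both points lie in $Q_i^+$. There are $N'$ such links for each $i$ and $\lambda$. Build the zigzags, ties and strands of Section 5.

**Exits.** For $a\in A_i$, let $\chi_a=\sum_{\xi\in X_i}\mathbf e_{(\xi,a(\xi))}$. For each $r\in Q_i$ and $a\in A_i$, add an *exit*, which consists of $s$ parallel edges oriented from $(i,r+\chi_a)$ to $(i,r)^*$. These edges are restricted, with $l=1$ and $c=0$. They meet only nodes, so Lemmas 3 and 4 still hold.

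**Demands.** For a node $p$, let $\operatorname{lk}(p)$ be the number of links entering $p$ minus the number leaving it. Define $\operatorname{ex}(p)$ in the same way for exits. Let $\omega_p$ be $1$ at sinks, $-1$ at sources, and $0$ at other nodes. Put

$$b_p=2sL\operatorname{lk}(p)-s\operatorname{ex}(p)+2s\,\omega_p.\tag{3}$$

This completes the instance. It has $O(m)$ vertices and edges, its costs and demands are bounded by constants, and $b(V)=0$.

Each strand has exactly $K$ zigzag edges, and $K|X|=W$ because $\Delta|X|=dm$. There are at most twice as many connectors as links, so the connectors cost at most $2kN'dmP\le\epsilon W$ in total. Hence

$$kW\le c(F)\le(k+\epsilon)W.\tag{4}$$

Given an assignment $z$, we call the literals $(\xi,z(\xi))$ *true* and the others *false*. We use the same words for their links, zigzags and strands.

**Lemma 7** *In the Yes case, some restricted tour $x$ has $C_0(x)\le(1+\epsilon)W$.*

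*Proof.* Let $z$ pass all tests, and fix an order of the $d$ true literals of each test $i$. From each source $(i,r)$, follow links with these labels in this order. The route stays in $Q_i^+$ and reaches $(i,r+\chi_a)$, where $a\in A_i$ is the restriction of $z$. It ends with the exit to $(i,r)^*$.

No link is used twice. Indeed, within one test, different steps have different labels, and the same step of two routes starts at different points. No exit is used twice, since the routes end at different sinks.

Let $x=L+1$ on true strands, $x=L$ on false strands, and $x=1$ on $R$. On the strands put $f=x$, with one exception: on the zigzag of an unused true link, put $f=L+1$ on $s$ edges and $f=L-1$ on the other $s$. Put $f=1$ on the edges of used exits and $f=-1$ on those of unused exits. Extend $f$ to the ties with values $\pm1$ by Lemma 3.

Each link now carries $2sL$ and each exit carries $-s$, plus $2s$ in either case if it is used. By (3), we have $\partial f=b$ at all nodes. The connectors at $\sigma_\xi$, and those at $\tau_\xi$, carry $kL+1$ in total. Thus (2) holds. Finally, $C_0(x)$ is the cost of the true strands, which is at most $W+\epsilon W$. □

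For use in Theorem 2, the next lemma allows the edges of $R$ to be repeated at a price.

**Lemma 8** *In the No case, every tour $x\ge l$, restricted or not, satisfies*

$$C_0(x)+K\sum_{e\in R}(x_e-1)\ge\Big(2-\frac1k-(L+2)\epsilon\Big)W.$$

*Proof.* We first define an assignment $z$. If $x=1$ on all tie edges meeting the strands of $\xi$, choose $z(\xi)$ so that $x\ge L+1$ on the strand of $(\xi,z(\xi))$. This is possible by Lemma 4. Otherwise choose $z(\xi)$ arbitrarily. In both cases $\xi$ contributes at least $K$ to the left side of

$$\sum_{e\text{ in a true zigzag}}(x_e-L)+K\sum_{e\text{ in a tie}}(x_e-1)\ge W.\tag{5}$$

Next, define a potential on the nodes by

$$\pi(i,r)=\sum_{\lambda\in\Lambda_i\text{ false}}r_\lambda,\qquad\pi\big((i,r)^*\big)=\pi(i,r)+\operatorname{dist}_i(z).$$

Give each zigzag vertex the potential of the node to which it is tied, and put $\pi(\sigma_\xi)=\pi(\tau_\xi)=0$. All potentials lie in $[0,P]$.

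We have $\nabla\pi=0$ on ties and true zigzags, and $\nabla\pi=1$ on false zigzags. An edge $e$ of an exit for $a\in A_i$ has

$$\nabla\pi(e)=\operatorname{dist}_i(z)-|\{\xi\in X_i:a(\xi)\ne z(\xi)\}|\in[-d,0].$$

From (3) we obtain

$$\sum_v\pi(v)b_v=L\sum_{e\text{ in a zigzag}}\nabla\pi(e)-\sum_{e\text{ in an exit}}\nabla\pi(e)+2sN\sum_i\operatorname{dist}_i(z).$$

Let $f$ satisfy (2) for $x$. Comparing with (1) gives

$$2sN\sum_i\operatorname{dist}_i(z)=\sum_{e\text{ in a false zigzag}}(f_e-L)+\sum_{e\text{ in an exit}}(f_e+1)\nabla\pi(e)+\sum_{e\text{ a connector}}f_e\nabla\pi(e).\tag{6}$$

We bound the terms on the right side of (6).

- On a false zigzag, $f_e-L\le x_e-L$.
- On an exit, $f_e+1\ge-(x_e-1)$ and $-K\le\nabla\pi(e)\le0$, so the term is at most $K(x_e-1)$.
- On a connector, the term is at most $Px_e=c_e(x_e-L)+Lc_e$. The numbers $Lc_e$ sum to at most $L\epsilon W$.

In the No case, the left side of (6) is at least $\frac N{N'}(1-\frac1k-\epsilon)W\ge(1-\frac1k-2\epsilon)W$. Therefore

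$$\sum_{e\text{ in a false zigzag}}(x_e-L)+K\sum_{e\text{ in an exit}}(x_e-1)+\sum_{e\text{ a connector}}c_e(x_e-L)\ge\Big(1-\frac1k-(L+2)\epsilon\Big)W.$$

Adding (5) proves the lemma. □

*Proof of Theorem 3(c).* Recall that $C_\theta=C_0+\theta c(F)$. By (4) and Lemma 7, the optimum in the Yes case is at most $(\theta(k+\epsilon)+1+\epsilon)W$. By (4) and Lemma 8, every restricted tour in the No case has value at least $(\theta k+2-\frac1k-(L+2)\epsilon)W$. As $\epsilon\to0$, the ratio of these bounds tends to

$$\frac{\theta k+2-\frac1k}{\theta k+1}=1+\frac{k-1}{k(k\theta+1)}.$$

Choose $k$, and then $\epsilon$, so that the ratio exceeds $\rho$. Infeasible instances are recognized by (a) and belong to the No case. On the remaining instances, a $\rho$-approximation distinguishes the two cases. □

*Proof of Theorem 2.* Take $L=1$, give the edges of $R$ cost $K$, and remove their upper bounds. The left side in Lemma 8 is now $c^\top(x-\mathbf1)$. Its minimum is at most $(1+\epsilon)W$ in the Yes case and at least $(2-\frac1k-3\epsilon)W$ in the No case. Taking $k$ large and $\epsilon$ small proves the first claim.

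For the second, fix $k=2$ and $\epsilon=\frac1{10}$. There are $O(m)$ edges of bounded cost, so $c(E)\le\kappa W$ for an absolute constant $\kappa$. It is NP-hard to distinguish an optimum of at most $c(E)+1.1W$ from one of at least $c(E)+1.2W$. The ratio of these values is at least $1+1/(10\kappa+11)$. □

## 8 Finite Upper Bounds

For $l=\mathbf1$, our algorithm handles upper bounds in $\{1,+\infty\}$. No finite value above 1 can replace $+\infty$ unless P = NP. This is essentially Young's result that flows with parity requirements on some arcs are NP-hard, as recorded in [3, Appendix A]. We adapt that argument to tours.

**Proposition 1** *For each fixed integer $U\ge2$, it is NP-complete to decide whether there is a tour with $\mathbf1\le x\le u$, given $u\in\{1,U\}^E$.*

*Proof.* Membership in NP is clear. We reduce from exact cover by 3-sets through a network with *single* arcs, which carry 0 or 1, and *double* arcs, which carry 0 or 2. Each element is a vertex of demand 2, and one source supplies the total demand.

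For each triple, add vertices $p_j,q_j$ for $j\in\mathbb Z/3\mathbb Z$. Add single arcs from $p_j$ to $q_j$ and to $q_{j+1}$. Add double arcs from the source to $p_j$ and from $q_j$ to the $j$th element of the triple. Conservation forces the six single arcs to carry the same value. Hence a feasible flow exists exactly when there is an exact cover.

Represent a double arc carrying $g$ by an edge with $u=1$ and flow $g-1$. Represent a single arc carrying $g$ by a path of two edges with $u=U$ and flows $g+U-1$ and $g-U$. The constant shifts are absorbed into the demands. An edge with bounds $1$ and $U$ admits exactly the integral flows in $[-U,U]$, so this path admits exactly $g\in\{0,1\}$. □

## 9 Further Work

If P $\ne$ NP, the best guarantee for the minimum edges postman problem without restricted edges is greater than 1 and at most $\frac76$. Our reduction does not determine it. Once ties and exits are made expensive enough to discourage repetition, their first traversals dominate the cost of the tour.

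The graphs of Section 7 are not planar, and it would be interesting to know whether the threshold $\frac76$ survives on planar graphs with restricted edges. We also leave open the exact threshold of the bounded problem with $l<u$.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.*, 27(3):804–915, 1998.

[3] M. Bentert, T.-L. Breitkopf, V. Froese, A. Herrmann, and A. Nichterlein. Density matters: a complexity dichotomy of deleting edges to bound subgraph density. arXiv:2601.03129, 2026.

[4] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Prog.*, 5:88–124, 1973.

[5] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

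[6] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

[7] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[8] R. M. Karp, R. E. Miller, and S. Winograd. The organization of computations for uniform recurrence equations. *J. ACM*, 14(3):563–590, 1967.

[9] S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. In *Proc. 20th ACM Symposium on Theory of Computing*, pages 398–406, 1988.

[10] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and b-matchings. *Math. Oper. Res.*, 7(1):67–80, 1982.

[11] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[12] J. Veerasamy. *Approximation Algorithms for Postman Problems.* PhD thesis, University of Texas at Dallas, 1999.

[13] F. J. Zaragoza Martínez. *Postman Problems on Mixed Graphs.* PhD thesis, University of Waterloo, 2003.

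[14] F. J. Zaragoza Martínez. Complexity of the mixed postman problem with restrictions on the arcs. In *Proc. 3rd International Conference on Electrical and Electronics Engineering*, pages 92–95. IEEE, 2006.

[15] F. J. Zaragoza Martínez. Approximation algorithms for the mixed postman problem with restrictions on the arcs. Universidad Autónoma Metropolitana, Unidad Azcapotzalco.
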